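# Exact Recoverability of Robust PCA from $r+1$ Clean Columns under Oblivious Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA with column outliers asks for the column space of a rank-$r$ matrix $L_0$ and the column support of $S_0$, given $M=L_0+S_0\in\mathbb R^{m\times n}$. The guarantee of Zhang, Lin, Zhang, and Chang for Outlier Pursuit requires a constant fraction of clean columns and corruptions with well-spread directions. We show that polynomial-time recovery needs neither, provided that the corrupted columns are in general position and the corruption is *oblivious*, that is, chosen without knowledge of the sample to which it is added. For centered Gaussian samples with any covariance of rank $r\le(1-\delta)m$, and $n\le\exp(c_\delta m^{1/3})$, a parameter-free algorithm succeeds with high probability from only $r+1$ clean columns. With $r-1$ clean columns recovery is impossible in general. For a fixed $L_0$ that is $\mu$-incoherent after centering, and corruptions placed in random order, the same algorithm works up to rank of order $m/(\mu(\log n+\log^2(n/m)))$, as soon as the clean columns span the subspace redundantly. Neither result restricts the magnitudes or the conditioning of the corruptions.

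## Introduction

Many data sets lie in a low-dimensional subspace except for samples that have been damaged. Robust PCA seeks the subspace and the damaged samples together. The basic question is how few samples may remain intact before efficient exact recovery fails.

Let $k$ be the number of clean columns. For data in general position, exhaustive search needs only $k=r+1$, because $r+1$ clean columns are linearly dependent. At rank proportional to $m$, the polynomial-time guarantees reviewed below all require $k$ to grow at least like a power of $n$. We close this gap for additive oblivious corruption.

### Related Work

Outlier Pursuit (Xu, Caramanis, and Sanghavi 2012; McCoy and Tropp 2011) minimizes $\|L\|_*+\lambda\|S\|_{2,1}$ subject to $M=L+S$. It tolerates $O(n/(\mu r))$ arbitrary outliers. Our starting point is Zhang et al. (2015), who consider $m=\Theta(n)$ and a uniformly random outlier support. Their theorem allows rank $O(n/(\mu\log n))$ and a small constant fraction of outliers. It assumes the *ambiguity condition* $\|\mathcal B(S)\|\le\sqrt{\log n}/4$, where $\mathcal B$ normalizes the nonzero columns. An outlier count of order $n$ cannot be improved in order, but it leaves the necessary value of $k$ open. Moreover, $\|\mathcal B(S)\|^2\ge(n-k)/m$, so the ambiguity condition itself permits at most $m\log n/16$ outliers.

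A second line of work lets outliers *replace* samples. Hardt and Moitra (2013) solve this problem for data in general position when $k/n>r/m$. They also show that a gap version below this ratio is Small Set Expansion hard. Tyler's M-estimator has the same threshold (Zhang 2016; Lerman and Zhang 2026). For randomly perturbed data, Bhaskara et al. (2019) reach $k/n\gtrsim(r/m)^\ell$ in time $m^{O(\ell)}$. For random inliers and outliers uniform on the sphere, Soltanolkotabi and Candès (2012) allow up to about $m(k/r)^{cm/r}$ outliers. Jia and Vijayaraghavan (2026) give an algorithm for constant $r$. Replacement outliers are not covered by our theorems.

Oblivious additive noise has been studied for entrywise corruption (d'Orsi et al. 2021) and for regression. Consider noiseless regression in dimension $d$ with a fraction $\alpha$ of clean responses. There, $O(d/\alpha)$ samples suffice in principle, but Diakonikolas et al. (2025) give statistical query evidence that efficient algorithms need a quadratic dependence on $1/\alpha$. So obliviousness alone should not be expected to close the gap.

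### Our Contributions

We give one algorithm, which is not a convex program, with the following guarantees for oblivious corruption.

- For Gaussian samples of rank $r\le(1-\delta)m$ and corruptions in general position, $r+1$ clean columns suffice among up to $\exp(c_\delta m^{1/3})$ columns. This count is optimal up to one column.
- For a fixed matrix that is incoherent after centering, with randomly ordered corruptions in general position, redundant spanning by the clean columns suffices at nearly linear rank. When $m=\Theta(n)$, the rank bound has the same order as that of Zhang et al. (2015).
- Without general position, the main subroutine still finds a low-dimensional subspace containing every clean column (Theorem 4).

**Table 1: Main notation.**

| Notation | Meaning |
|---|---|
| $M_j$, $M_J$ | Column $j$ of $M$; the columns indexed by $J$ |
| $\mathcal U_0$, $r$ | Column space of $L_0$; its dimension |
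| $k$ | Number of zero columns of $S_0$ |
| $\operatorname{clip}(z)$ | $\min\{1,\max\{0,z\}\}$ |
| $\succeq$ | Positive semidefinite order |
| $c,C$ | Positive constants depending only on their subscripts |

## Problem Setup

### Exact Recovery Problem

We observe $M=L_0+S_0$, where $1\le r<m\le n$. A column is *clean* if the corresponding column of $S_0$ is zero, and *corrupted* otherwise. Exact recovery means returning $\mathcal U_0$ and the set of corrupted columns. (For $n<m$, Lemma 1 below applies directly to the whole matrix.) Running time counts exact real operations, including elementary functions and random draws.

### Conditions on Low Rank Term

The clean columns *span redundantly* if

$$\mathcal U_0\text{ is spanned by those clean columns that are combinations of other clean columns.}\tag{1}$$

If any $r$ columns of $L_0$ are independent, then (1) just says $k\ge r+1$.

For a fixed $L_0$ we also use column incoherence, measured after centering. If $U\Sigma V^T$ is the skinny SVD of $L_0(I-\mathbf 1\mathbf 1^T/n)$, we require

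$$\max_j\|V^Te_j\|_2^2\le\mu r/n,\qquad\mu\ge1.\tag{2}$$

For centered $L_0$ this is the usual condition.

### General Position Condition on Corruption Term

In place of the ambiguity condition we use the following:

$$\text{no corrupted column of }M\text{ lies in the span of fewer than }m\text{ other columns.}\tag{3}$$

This holds almost surely whenever the nonzero columns of $S_0$ have a joint density given $L_0$. They may be nearly parallel and may have widely different scales.

### Probability Models

**Model G.** $L_0=F_0Y$, where $F_0\in\mathbb R^{m\times r}$ is any fixed matrix of rank $r$ and $Y$ has independent $\mathcal N(0,1)$ entries. The matrix $S_0$ is fixed and arbitrary. It may depend on $F_0$, but not on $Y$.

**Model P.** $L_0$ is fixed and satisfies (2). The matrix $S_0$ is obtained from an arbitrary fixed matrix by permuting its columns uniformly at random.

By conditioning, Model P covers i.i.d. corruption columns from any distribution. It randomizes the placement of the corruption values, whereas Zhang et al. (2015) randomize only the support. The two sets of assumptions are therefore incomparable.

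## Main Results

Algorithm 1, described below, takes only $M$ as input. Its running time is bounded by a fixed polynomial in $m$ and $n$.

**Theorem 1 (Gaussian Samples).** *Let $\delta\in(0,1)$. In Model G, suppose that every set of at most $m-r$ nonzero columns of $S_0$ is linearly independent modulo $\mathcal U_0$. If*

$$r\le(1-\delta)m,\qquad m\ge C_\delta\log^3n,\qquad k\ge r+1,$$

*then Algorithm 1 achieves exact recovery with probability at least $1-n^{-10}$.*

**Theorem 2 (Incoherent Samples).** *In Model P, suppose that*

$$r\le\frac{c\,m}{\mu\,(\log n+\log^2(n/m))}.$$

*Outside an event of probability $n^{-10}$, Algorithm 1 achieves exact recovery whenever (1) and (3) hold. For every $L_0$ satisfying (2), condition (1) holds with probability at least $1-n^{-10}$ if $k\ge C\mu r\log n$.*

**Theorem 3 (Tightness).** *In Model G, let $F_0$ and the nonzero columns of $S_0$ have independent $\mathcal N(0,1)$ entries. If $k\le r-1$, every estimator returns $\mathcal U_0$ with probability zero.*

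Theorem 1 also applies to regression data $(\xi,B\xi+z)$, where $\xi\sim\mathcal N(0,I_d)$ and $z$ is independent of $\xi$. Suppose $z$ vanishes with probability $\alpha$ and otherwise has a density. With at least $\delta d$ responses and $d\ge C_\delta\log^3n$, the matrix $B$ is recovered once $d+1$ samples are clean, hence from about $d/\alpha$ samples. The single-response problem of Diakonikolas et al. (2025) has a corruption matrix of rank one. This suggests that some condition like (3) is needed for efficient recovery.

## Outline of Proofs

It suffices to find a set of columns of rank less than $m$ that contains all clean columns. We construct one from two observations about the covariance ellipsoid of a sample whose size is a constant multiple of the dimension.

First, oblivious corruption cannot cancel the variation of the signal, so clean columns lie well inside the ellipsoid. Second, leverage scores are at most one and sum to the dimension, so a constant fraction of all columns do not lie well inside. We downweight those columns and repeat. The main difficulty is to show that this adaptive selection preserves enough obliviousness.

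Several ingredients have precedents. Ellipsoidal outlier removal appears in Dunagan and Vempala (2004), and sampling with reweighting in Clarkson (1995). Lemma 3 is a ghost-sample version of an exchangeability argument like that of Cohen et al. (2015). Lemma 2 uses recursive residuals (Brown, Durbin, and Evans 1975). Lemma 6 follows the max-information method of Dwork et al. (2015).

### Recovery Conditions

Call $j\in J$ *dependent in $J$* if $M_j\in\operatorname{Range}(M_{J\setminus\{j\}})$.

**Lemma 1.** *Assume (3) and $\operatorname{rank}(M_J)<m$. Then every column dependent in $J$ is clean. If moreover $J$ contains all clean columns and (1) holds, then the dependent columns span $\mathcal U_0$, and the corrupted columns are exactly those outside $\mathcal U_0$.*

*Proof.* A dependent column is spanned by fewer than $m$ others, so it is clean by (3). The spanning claim follows from (1). Finally, $\mathcal U_0$ is spanned by $r<m$ clean columns, so by (3) it contains no corrupted column. ∎

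### Construction by an Ellipsoid Sieve

The sieve has three parameters: an anchor $a\in\{0,\dots,n\}$, a dimension $D\le m$, and a number $\gamma$ such that $1/\gamma\ge64$ is an integer. We put $M_0=0$ and

$$g=D/\gamma^2,\quad\rho=1-\gamma^4/64,\quad K=\gamma^{-9},\quad\beta=\gamma^{20},\quad p_t=\frac{2g}{n\rho^t},\quad b_t=\sum_{i=1}^tp_i.$$

Let $T\ge0$ be the largest integer with $b_T\le\gamma$. We have $p_T\le\gamma$ if $T\ge1$, and $\gamma<b_{T+1}\le p_{T+1}/(1-\rho)$. Hence

$$T\le\min\{n,\;64\gamma^{-4}\log(n/D)\},\qquad n\rho^T\le192\gamma^{-7}D.\tag{4}$$

**Sieve.** Each index $j\ne a$ has an independent uniform label $u_j\in[0,1]$.

1. *Project.* Draw a standard Gaussian $\Phi\in\mathbb R^{D\times m}$ and set $x_j=\Phi(M_j-M_a)$. Draw independent uniform $\zeta_j\in[0,1]$. Set $f=0$.
2. *Train.* For $t=1,\dots,T$, let $B_t=\{j:b_{t-1}<u_j\le b_t\}$. Return $\emptyset$ if $|B_t|<g$. Otherwise let $G_t$ consist of the $g$ indices in $B_t$ with the smallest *keys* $\zeta_je^{f(x_j)}$, and put $A_t=\sum_{j\in G_t}x_jx_j^T$. If $A_t$ is singular, return $\{j:x_j\in\operatorname{Range}(A_t)\}$. If not, add to $f$ the function
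$$\phi_t(x)=\min\{1,\|x\|_t\},\qquad\|x\|_t^2=(g/D)\,x^TA_t^{-1}x.$$
3. *Select.* Let $Q=\{j:u_j>\gamma\}$. Form $I$ by keeping each $j\in Q$ independently with probability $\operatorname{clip}(2-f(x_j)+\min_{i\in Q}f(x_i))$. Return $\emptyset$ if $|I|>KD$.
4. *Thin (only if $a=0$).* Write $X_I=[x_j]_{j\in I}$. While $|I|>(1+\gamma)D$ and $\operatorname{rank}(X_I)=D$, compute the leverage scores $h_j(I)=x_j^T(X_IX_I^T)^{-1}x_j$ and keep each $j\in I$ independently with probability $\operatorname{clip}\big((D/|I|-h_j(I))/\beta-1\big)$.
5. Return $I$.

Run the sieve twice, with labels $u_j$ and $1-u_j$. Let $J(a,D,\gamma)$ be the union of the outputs, together with $a$ if $a\neq0$.

**Algorithm 1.** Compute $J=J(a,D,\gamma)$ for all $a$, all $D\le m$, and all integers $1/\gamma\in[64,n]$. Whenever $\operatorname{rank}(M_J)<m$, mark the columns dependent in $J$. Return the span of the marked columns, and declare the columns outside it corrupted.

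Each pass of Step 4 deletes a column of largest leverage, so the running time is polynomial.

**Theorem 4 (Sieve Theorem).** *No general position is assumed. In each of the following cases, with probability at least $1-n^{-10}$, the set $J=J(a,D,\gamma)$ contains all clean columns and obeys the stated bound.*

*(G) In Model G, let $a=0$, $k\ge r$, $r\le(1-32\gamma)D$, and $D\ge C_\gamma\log^3n$. Then $\operatorname{rank}(M_J)\le r+2(D-r)+6\gamma D$.*

*(P) In Model P, let $a$ be the position of a prescribed zero corruption column, $\gamma=1/64$, and $D\ge C\mu r(\log n+\log^2(n/D))$. Then $\operatorname{rank}(M_J)\le2KD+1$.*

## Proofs of Recovery Conditions

### Preliminaries

We use scalar Chernoff bounds and the following standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2L^2)}$.
- For $N\ge r$, the least singular value of an $r\times N$ standard Gaussian matrix is below $\sqrt N-\sqrt r-z$ with probability at most $e^{-z^2/2}$ (Davidson and Szarek 2001).
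- Translating a symmetric convex set cannot increase its centered Gaussian measure (Anderson 1955).
- Let $W_i\succeq0$ be an adapted sequence of $d\times d$ matrices with $\|W_i\|\le R$. Then (Tropp 2011a)
$$\Pr\Big\{\lambda_{\min}\big(\textstyle\sum W_i\big)\le\nu/2,\ \ \lambda_{\min}\big(\sum\mathbb E_{i-1}W_i\big)\ge\nu\Big\}\le d\,e^{-\nu/(8R)}.\tag{5}$$
For uniform sampling without replacement, the same quantity bounds $\Pr\{\lambda_{\min}(\sum W_i)\le\nu/2\}$ with $\nu=\lambda_{\min}(\sum\mathbb EW_i)$ (Tropp 2011b).

We now assume the hypotheses of Theorem 4 and study one run. An event is *negligible* if its probability is at most $n^{-20}$ when the constants in that theorem are large enough. We discard $O(n)$ such events.

Almost surely, $\operatorname{rank}(X_I)=\min\{D,\operatorname{rank}[M_j-M_a]_{j\in I}\}$ for every $I$. In what follows we condition on $\Phi$.

The sieve treats columns symmetrically, so in Model P we may hold $S_0$ fixed and permute $L_0$ instead. In both models we can then write

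$$x_j=F(y_j-y_a)+s_j,\qquad y_0=0,$$

where $F$ and the $s_j$ are fixed, and $s_j=0$ for clean $j$. In Model G the $y_j$ are independent standard Gaussian vectors and $F$ has rank $r$. In Model P they are a random permutation of the vectors $\sqrt nV^Te_j$. These have mean zero, covariance $I$, and squared norms at most $\mu r$.

In Model P, apply the bound without replacement to the vectors $(1,y_j)$. Since $\operatorname{Var}(w^Ty)=\min_z\mathbb E(z+w^Ty)^2$, we obtain

$$\Pr\{\text{a uniform set of }N\text{ of the }y_j\text{ has covariance}\not\succeq I/2\}\le(r+1)e^{-N/(16\mu r)}.\tag{6}$$

We reveal $y_a$ first, and then the $y_j$ in $B_1,B_2,\dots$, one at a time. Within a batch the order may depend on anything except unrevealed $y_j$. In Model P the revealed values thus appear in uniformly random order.

Let $\mathcal C$ be the event that $|Q|\ge3n/4$ and, in Model P, that the unrevealed vectors have covariance $\succeq I/2$ whenever at least $3n/4$ remain. By Chernoff's bound and (6), its complement is negligible.

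### Ellipsoids Contain the Signal

**Lemma 2.** *Let $G\subseteq B_t$ be chosen before any $y_j$ with $j\in B_t$ is revealed, and let $|G|\ge(1-5\gamma)g$. On $\mathcal C$, outside a negligible event,*

$$\sum_{j\in G}x_jx_j^T\succeq\lambda FF^T,$$

*where $\lambda=(1-6\gamma)^2g$ in Model G and $\lambda=g/64$ in Model P.*

*Proof.* Let $N=|G|$, and let $\mathcal K\subseteq\mathbb R^G$ be the kernel of $[s_j-Fy_a]_{j\in G}$. Its codimension is at most $D$. For orthonormal vectors $o_i\in\mathcal K$ we have $X_Go_i=FY_Go_i$, where $Y_G=[y_j]_{j\in G}$. Hence

$$X_GX_G^T\succeq F\Big(\sum_iz_iz_i^T\Big)F^T,\qquad z_i=Y_Go_i.$$

*Model G.* Take an orthonormal basis of $\mathcal K$. The $z_i$ are at least $(1-6\gamma)g$ independent standard Gaussian vectors. Except with probability $e^{-D/2}$, their least singular value is at least $\sqrt{(1-6\gamma)g}-2\sqrt D\ge(1-6\gamma)\sqrt g$.

*Model P.* We order $G$ backwards. Suppose that $i>N/2$ indices remain. The vectors of $\mathcal K$ supported on them form a space $\mathcal K_i$ of dimension at least $i-D\ge i/2$. So some remaining coordinate vector has a projection onto $\mathcal K_i$ of squared norm at least $1/2$. Give that index position $i$, let $o_i$ be the normalized projection, and remove the index. Then $\mathcal K_{i-1}=\mathcal K_i\cap o_i^\perp$, so the $o_i$ are orthonormal. Order the first half arbitrarily.

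Reveal the vectors $y_{(1)},y_{(2)},\dots$ in this order. For $i>N/2$,

$$z_i=\alpha_iy_{(i)}+w_i,\qquad1/2\le\alpha_i^2\le1,$$

where $\alpha_i$ and $w_i$ are known before $y_{(i)}$ is revealed. Since $\sum\|z_i\|_2^2\le\|Y_G\|_F^2\le N\mu r$, at least $N/4$ of these indices satisfy $\|z_i\|_2\le2\sqrt{\mu r}$, and hence $\|w_i\|_2\le3\sqrt{\mu r}$.

Set $W_i=z_iz_i^T$ if $\|w_i\|_2\le3\sqrt{\mu r}$, and $W_i=0$ otherwise. Then $\|W_i\|\le16\mu r$. In the first case, $\mathbb E_{i-1}W_i\succeq\alpha_i^2\operatorname{Cov}_{i-1}(y_{(i)})\succeq I/4$ on $\mathcal C$. Apply (5) with $\nu=N/16$. It gives $\sum z_iz_i^T\succeq(g/64)I$ on $\mathcal C$, except with probability $re^{-cD/(\mu r)}$. ∎

### Ellipsoids Penalize Many Columns

**Lemma 3.** *Fix points $x_j\in\mathbb R^D$. Let $G$ contain each $j$ independently with probability $\pi_j\le1/2$, where $\sum\pi_j\le(1+4\gamma)g$, and put $A=X_GX_G^T$. Except with probability $3e^{-c\gamma^2D}$, either $A$ is singular or the set*

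$$H=\{j\notin G:(g/D)\,x_j^TA^{-1}x_j\ge1-8\gamma\}$$

*satisfies $\sum_{j\in H}\pi_j\ge\gamma D/16$.*

*Proof.* Draw $G'$ with inclusion probabilities $(1+\gamma)\pi_j$. Independently call each of its elements a *ghost* with probability $\gamma/(1+\gamma)$. The other elements have the law of $G$, and we take them to be $G$.

Except with probability $e^{-cD}$, we have $|G'|\le(1+7\gamma)g$. Suppose that $X_{G'}$ has rank $D$. Its leverage scores are at most one and sum to $D$. Those below $(1-8\gamma)D/g$ contribute at most $(1-\gamma)D$, so at least $\gamma D$ scores reach this level. Given $G'$, at least $\gamma^2D/4$ of these indices are ghosts, except with probability $e^{-\gamma^2D/16}$. If $A$ is invertible, all these ghosts belong to $H$, because $A\preceq X_{G'}X_{G'}^T$.

Now condition on $G$ instead. Each $j\notin G$ is independently a ghost with probability $\gamma\pi_j/(1-\pi_j)\le2\gamma\pi_j$. If $\sum_H\pi_j<\gamma D/16$, the number of ghosts in $H$ has mean at most $\gamma^2D/8$. It then reaches $\gamma^2D/4$ with probability at most $e^{-\gamma^2D/24}$. Combining the three bounds proves the lemma. ∎

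### Decay of the Weights

We compare the weights $e^{-f(x_j)}$ with ideal weights that do not involve unrevealed $y_j$. Define

$$\bar\phi_t(s)=\begin{cases}\phi_t(s)&\text{in Model P},\\ \mathbb E_{y\sim\mathcal N(0,I)}\,\phi_t(s+Fy)&\text{in Model G}.\end{cases}$$

In both models $\bar\phi_t(s)\ge\bar\phi_t(0)$. In Model G this is Anderson's inequality. Put

$$v_t(j)=\exp\Big(-\sum_{i\le t}\big(\bar\phi_i(s_j)-\bar\phi_i(0)\big)\Big),\qquad R_t=\{j:u_j>b_t\},\qquad\Psi_t=\sum_{j\in R_t}v_t(j).$$

The weights $v_t(j)$ lie in $(0,1]$, are nonincreasing in $t$, and equal one on clean columns.

Fix $\eta\in(0,\gamma]$ depending only on $\gamma$. In Model P we take $\eta=\gamma$. In Model G its value is chosen in Lemma 6.

**Lemma 4.** *Outside $O(n)$ negligible events, every round $t$ that is reached has $|B_t|\ge g$ and $A_t\succeq\lambda FF^T$. If $A_t$ is invertible, then also*

$$|\phi_t(x_j)-\bar\phi_t(s_j)|\le\eta/T\quad(j\in R_t),\qquad\Psi_t\le n\rho^t.\tag{7}$$

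*Proof.* We work on $\mathcal C$ and use induction, starting from $\Psi_0\le n$. Write $v=v_{t-1}$ and $\Psi=\Psi_{t-1}$. These are determined by $y_a$ and the earlier batches. Given that information, each $j\in R_{t-1}$ enters $B_t$ independently with probability $p=p_t/(1-b_{t-1})\in[p_t,1/2]$. These choices and the corresponding $\zeta_j$ are independent of all the $y_j$. Define

$$G(\tau)=\{j\in B_t:\zeta_j\le\tau v(j)\},\qquad\omega(\tau)=\mathbb E|G(\tau)|=p\sum_{j\in R_{t-1}}\min\{1,\tau v(j)\}.$$

The sampling estimates below concern these ideal sets, so they do not require conditioning on (7).

By (7) for the earlier rounds, each key equals $\zeta_j/v(j)$ times a common factor, up to a factor in $[e^{-\gamma},e^{\gamma}]$. Therefore

$$|G(e^{2\gamma}\tau)|\le g\ \Rightarrow\ G(\tau)\subseteq G_t,\qquad\quad|G(\tau)|\ge g\ \Rightarrow\ G_t\subseteq G(e^{2\gamma}\tau).\tag{8}$$

*The signal.* When $|R_{t-1}|\ge3n/4$, as on $\mathcal C$, we have $\omega(\infty)\ge3g/2$. So $|B_t|<g$ is negligible, and there is a $\tau_-$ with $\omega(\tau_-)=(1-4\gamma)g$. Concavity gives $\omega(e^{2\gamma}\tau_-)\le e^{2\gamma}\omega(\tau_-)\le(1-2\gamma)g$. Outside a negligible event,

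$$|G(\tau_-)|\ge(1-5\gamma)g,\qquad|G(e^{2\gamma}\tau_-)|\le g.$$

By (8), $G(\tau_-)\subseteq G_t$. Lemma 2 applies to $G(\tau_-)$ and yields $A_t\succeq\lambda FF^T$. From now on assume that $A_t$ is invertible. Then

$$\|Fy\|_t\le\sqrt{g/(\lambda D)}\,\|y\|_2\quad\text{for all }y.\tag{9}$$

*The deviations.* In Model P, (9) bounds the deviation in (7) by $16\sqrt{\mu r/D}$. This is at most $\eta/T$, by (4) and the assumption on $D$.

In Model G, the map $y\mapsto\phi_t(s_j+Fy)$ is $2/\sqrt D$-Lipschitz by (9). For $j\in R_t$, the vector $y_j$ is independent of $A_t$. So the first part of (7) fails with probability at most $2n\exp(-\eta^2D/(8T^2))$, which is negligible.

In both models $\bar\phi_t(0)\le1-10\gamma$. Indeed, it vanishes in Model P. In Model G, (9) bounds it by $\sqrt{r/D}/(1-6\gamma)\le(1-16\gamma)/(1-6\gamma)$.

*The decay.* If $\Psi\le n\rho^t$, monotonicity finishes the step. Otherwise $p\Psi\ge2g$. Put

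$$\tau_0=(1+\gamma)g/(p\Psi),\qquad\tau_+=e^{2\gamma}\tau_0\le1.$$

Outside a negligible event $|G(\tau_0)|\ge g$, so $G_t\subseteq G(\tau_+)$ by (8). The inclusion probabilities of $G(\tau_+)$ are $\pi_j=p\tau_+v(j)$, and their sum is $e^{2\gamma}(1+\gamma)g\le(1+4\gamma)g$.

Apply Lemma 3 to $G(\tau_+)$, conditionally on the earlier batches and on all the $y_j$. Its matrix $A$ satisfies $A\succeq A_t$ and is thus invertible. We obtain a set $H$ on which $\phi_t(x_j)\ge1-8\gamma$, and

$$\frac1\Psi\sum_{j\in H}v(j)\ge\frac{\gamma D/16}{2g}=\frac{\gamma^3}{32}.$$

For $j\in H\cap R_t$ we have $\bar\phi_t(s_j)-\bar\phi_t(0)\ge\gamma$, so $v_t(j)\le(1-\gamma/2)v(j)$. The other elements of $H$ leave the sum altogether. Hence $\Psi_t\le(1-\gamma^4/64)\Psi\le n\rho^t$. ∎

**Corollary 1.** *On the event of Lemma 4, either Step 2 returns a set containing all clean indices in $Q$, or the run reaches Step 3. In the latter case suppose that $Q$ contains a clean index, and let $Q^*=\{j\in Q:v_T(j)\ge e^{-3}\}$. Then $|Q^*|\le KD$. The probabilities in Step 3 equal one on clean indices, vanish outside $Q^*$, and are within $2\eta$ of $\operatorname{clip}(2+\log v_T(j))$.*

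*Proof.* If $A_t$ is singular, its range still contains that of $F$, and hence every clean $x_j$. Otherwise, by (7) and the presence of a clean index, $f(x_j)-\min_{i\in Q}f(x_i)$ is within $2\eta$ of $-\log v_T(j)$. This gives the claims about the probabilities. By (4), $|Q^*|\le e^3\Psi_T\le192e^3\gamma^{-7}D\le KD$. ∎

### Thinning the Last Columns

This subsection concerns Model G. At most $KD$ columns remain, and we now have to reuse them in every pass.

Leverage scores are invariant under invertible row operations, so we may take $F=[I_r;0]$. Split $s_j=(s_j',s_j'')$ accordingly, and put $d=D-r\ge32\gamma D$. Call a fixed set $I$ *active* if $(1+\gamma)D<|I|\le KD$ and $S_I''=[s_j'']_{j\in I}$ has rank $d$. Almost surely, Step 4 continues exactly on active sets.

**Lemma 5.** *For a fixed active $I$, every $j\in I$, and every $z\in(0,1]$,*

$$\Pr\{|h_j(I)-\mathbb Eh_j(I)|>z\}\le3e^{-c_\gamma z^2D}.$$

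*If $j$ is clean, then $\mathbb Eh_j(I)\le D/|I|-3\beta$.*

*Proof.* Let $N=|I|$, and let the columns of $O$ be an orthonormal basis of $\ker S_I''$. The matrix $Z=(Y_I+S_I')O$ is an $r\times(N-d)$ standard Gaussian matrix plus a fixed shift. Let $P_Z$ be the projection onto its row space. Then $h_j(I)$ is a constant plus $e_j^TOP_ZO^Te_j$.

For a fixed unit vector $w$, the reciprocal of $w^T(ZZ^T)^{-1}w$ is, after a rotation, the squared distance from one row of $Z$ to the span of the others. By Anderson's inequality it stochastically dominates $\chi^2_{N-D+1}$. Recall that $\Pr\{\chi_q^2\le\xi q\}\le(e\xi)^{q/2}$. Take a $1/4$-net of the sphere with at most $9^r$ points, and choose $\xi$ small in terms of $\gamma$. Since $N-D\ge\gamma D$, a union bound gives

$$\sigma_{\min}(Z)^2\ge\sigma^2:=\xi\gamma D/2$$

except with probability $e^{-D}$.

For two matrices satisfying this bound,

$$\|P_Z-P_{Z'}\|=\|Z^+(Z-Z')(I-P_{Z'})\|\le\|Z-Z'\|/\sigma.$$

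So on this set $h_j(I)$ agrees with a globally $1/\sigma$-Lipschitz function with values in $[0,1]$. Their means differ by at most $e^{-D}$. Gaussian concentration proves the first claim.

If $j$ is clean, choose $e_j$ as the first column of $O$. Then $Z=[y_j,Z_0]$ with $y_j$ independent of $Z_0$, and

$$h_j(I)=\frac{q}{1+q},\qquad q=y_j^T(Z_0Z_0^T)^{-1}y_j.$$

The same row-distance argument gives $\mathbb Eq=\mathbb E\operatorname{tr}(Z_0Z_0^T)^{-1}\le r/(N-D-2)$. By concavity, $\mathbb Eh_j(I)\le r/(N-d-2)$. Finally,

$$\frac DN-\frac r{N-d-2}=\frac{d(N-D)-2D}{N(N-d-2)}\ge\frac{32\gamma^2D^2-2D}{K^2D^2}\ge3\beta.\qquad∎$$

**Lemma 6.** *For a suitable $\eta$ depending only on $\gamma$, on the event of Lemma 4 and outside a negligible event, Step 4 deletes no clean column.*

*Proof.* The scores are at most one and sum to $D$, so at least $\beta|I|$ of them reach $D/|I|-\beta$. These indices are always deleted. Hence there are at most $\ell=\lceil\beta^{-1}\log K\rceil$ passes. With $c_\gamma\le1$ from Lemma 5, define

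$$\eta_\ell=\beta,\qquad\eta_{i-1}=\frac{c_\gamma\beta\eta_i^2}{4K\ell},\qquad\eta=\eta_0.$$

Condition on the labels and on everything revealed in training. The vectors $y=(y_j)_{j\in Q}$ remain independent Gaussians, and $Q^*$ is fixed. We may assume that $Q$ contains a clean index and that $|Q^*|\le KD$. Let $\mathcal E$ be the set of $y$ for which the probabilities in Step 3 are as stated in Corollary 1.

Let $I_i$ be the set entering pass $i$. Call this pass *bad* if $I_i$ is active and some $h_j(I_i)$ differs by more than $\eta_i$ from its mean, where the mean is computed with the set held fixed.

Fix a sequence $(I_1,\dots,I_i)$, and fix $y\in\mathcal E$ for which none of the first $i-1$ passes is bad. At stage $l<i$, with stage $0$ meaning Step 3, each retention probability is within $\eta_l/\beta$ of a number $\bar\pi\in[0,1]$ that does not depend on $y$. The probability of the sequence given $y$ is therefore at most a product $\nu(I_1,\dots,I_i)$. Its factors are $\bar\pi+\eta_l/\beta$ for retained indices and $1-\bar\pi+\eta_l/\beta$ for deleted ones.

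This product does not depend on $y$. Each stage involves at most $KD$ indices, so

$$\sum_{I_1,\dots,I_i}\nu(I_1,\dots,I_i)\le\prod_{l<i}(1+2\eta_l/\beta)^{KD}\le e^{c_\gamma\eta_i^2D/2}.$$

For each fixed sequence, apply Lemma 5 to $I_i$, and then sum over sequences. The probability that $\mathcal E$ holds and pass $i$ is the first bad pass is at most $3KDe^{-c_\gamma\eta_i^2D/2}$. The sum over $i\le\ell$ is negligible.

In a pass that is not bad, a clean index has $h_j(I)\le D/|I|-2\beta$, so it is retained with probability one. ∎

### Proofs of the Theorems

*Proof of Theorem 4.* By Corollary 1 and Lemma 6, each run returns all clean indices in its set $Q$. Every $j\ne a$ belongs to $Q$ in at least one run. So $J$ contains all clean columns.

In case (P), each run returns either at most $KD$ indices, or indices whose vectors $M_j-M_a$ have rank less than $D$. This gives the bound.

In case (G), each output has rank at most $(1+\gamma)D$. Fix $r$ clean columns, which are almost surely independent. Outside a negligible event, at most $2\gamma D$ of them lie outside $Q$. So each output spans at most $D-r+3\gamma D$ dimensions modulo $\mathcal U_0$. Adding the two outputs gives the bound. ∎

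*Proof of Theorem 1.* Condition (1) holds almost surely. To check (3), take a corrupted column $j$ and a set $E$ of fewer than $m$ other columns. If $E$ contains fewer than $m-r$ corrupted columns, independence modulo $\mathcal U_0$ gives $M_j\notin\operatorname{Range}(M_E)$. Otherwise $\operatorname{Range}(M_E)+\mathcal U_0=\mathbb R^m$, so the proper subspace $\operatorname{Range}(M_E)$ does not contain $\mathcal U_0$. The column $M_j$ is independent of $M_E$ and has a density on a translate of $\mathcal U_0$. It therefore avoids that subspace almost surely.

Take $D=r+\lceil\delta m/4\rceil\le m$ and $1/\gamma=\lceil128/\delta\rceil$. Case (G) of Theorem 4 applies and gives

$$\operatorname{rank}(M_J)\le r+\delta m/2+2+6\gamma m<m.$$

By Lemma 1, this $J$ yields $\mathcal U_0$, and no other choice of parameters marks a corrupted column. ∎

*Proof of Theorem 2.* If $k=0$, condition (1) fails and there is nothing to prove. Otherwise take a clean anchor, $\gamma=1/64$, and $D=\lfloor(m-2)/(2K)\rfloor$. For small $c$, the rank assumption implies the hypothesis of case (P). Thus $J$ contains all clean columns and has rank less than $m$, and Lemma 1 applies.

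For the last assertion, split the zero corruption columns into two fixed halves. By (6), with the stated probability the $y_j$ in each half have nonsingular covariance. Each half then affinely spans all columns of $L_0$, which implies (1). ∎

*Proof of Theorem 3.* Reveal $Y$ and the outlier support to the estimator. Choose a unit vector $w\in\mathbb R^r$ orthogonal to $y_j$ for every clean $j$, and reveal $F_0(I-ww^T)$ too. The vector $F_0w$ is now observed only through multiples of it plus independent standard Gaussian noise. Its posterior is a nondegenerate Gaussian on $\mathbb R^m$. It therefore lies in any proposed $r$-dimensional subspace with probability zero, whereas it always lies in $\mathcal U_0$. ∎

## Conclusion

Under additive oblivious corruption in general position, efficient exact recovery does not need the clean columns to form any fixed fraction of the data. For Gaussian samples of rank at most $(1-\delta)m$, $r+1$ clean columns suffice among up to $\exp(c_\delta m^{1/3})$ columns. For samples that are incoherent after centering, with randomly ordered corruptions, redundant spanning suffices at nearly linear rank.

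The results assume noiseless clean columns and exact arithmetic. The constants in the proofs are very large, and we report no experiments. Stability under noise, and a rank bound linear in $m/\mu$ in Model P, remain open.
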